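\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Nearly Optimal Differentially Private Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the excess empirical risk that differential privacy imposes on first-visit Monte Carlo policy evaluation, up to logarithmic factors for each fixed discount factor $\gamma$. The result covers all features, regression weights and visit probabilities, once each state is visited $\tilde O(\sqrt d/\eps)$ times in expectation. With $N$ states and $d$ features of balanced leverage, it improves the bound of Balle, Gomrokchi and Precup by a factor of about $(1-\gamma)N/d$. For tabular features and uniform state aggregation we also obtain the optimal dependence on $\gamma$.
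\end{abstract}

\section{Introduction}

Value functions are often learned from trajectories that describe individual people, such as the treatment histories of patients. Differential privacy (DP) limits what a published value function can reveal about any one of these trajectories. Balle, Gomrokchi and Precup \cite{BGP} introduced this problem, and gave an algorithm, DP-LSW, that perturbs the least-squares fit of $d$ features to the first-visit Monte Carlo estimates of $N$ state values. Their main utility theorem bounds its excess empirical risk on $m$ trajectories. The leading term has order
\begin{equation}\label{eq:old}
\frac{B^2\ln(1/\delta)}{\eps^2m^2}\; K \sum_s \frac{w_s}{p_s^2} \enspace,
\end{equation}
where $B$ bounds the returns, $w_s$ and $p_s$ are the regression weight and the visit probability of state $s$, and $K \geq d$ depends on the conditioning of the features. Later work has addressed off-policy evaluation \cite{XTM}, actor--critic methods \cite{LHBP} and offline control \cite{QW}. We know of no work that determines the optimal value of the risk in \eqref{eq:old}.

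In this paper we show that this risk is governed by one explicit $d\times N$ matrix $A$, built from the features, weights and visit probabilities. Write $\norm{A}_{2,1}$ for the sum of its column norms and $\norm{A}_*$ for the sum of its singular values. Our first algorithm replaces the factor $K\sum_s w_s/p_s^2$ by $\norm{A}_{2,1}^2$, which is never larger and involves no condition number. Our main algorithm replaces it, up to logarithms, by $\norm{A}_*^2/(1-\gamma)$. For features of balanced leverage this saves a factor of order $(1-\gamma)N/d$, even under perfect conditioning. The saving comes from the Markov property, and needs no assumption on mixing or on the length of the trajectories. Both algorithms run in polynomial time, are private on every dataset, and do not use the visit probabilities. We also prove that, for every choice of features, weights and visit probabilities, the factor $\norm{A}_*^2$ is unavoidable up to a logarithm.

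Sec.~\ref{sec:back} fixes notation and Sec.~\ref{sec:algs} describes the algorithms. Their privacy is analysed in Sec.~\ref{sec:priv}. Sec.~\ref{sec:util} gives the upper and lower bounds on the risk, and Sec.~\ref{sec:ex} evaluates them for two standard representations. Related work and open questions are discussed in Sec.~\ref{sec:conc}. Detailed proofs are in the appendices.

\section{Background}\label{sec:back}

We write $\lesssim$ for an inequality that holds up to a universal constant. A norm without a subscript is the standard Euclidean norm or the operator norm.

\subsection{Differential Privacy}

Datasets $X=(x_1,\ldots,x_m)$ and $X'$ are \emph{neighbours}, written $X\simeq X'$, if they differ in a single position. A randomized algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if
\[
\P[\mathcal A(X)\in\Omega]\leq e^{\eps}\,\P[\mathcal A(X')\in\Omega]+\delta
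\]
for all $X\simeq X'$ and all measurable $\Omega$. Here each $x_i$ is a whole trajectory, that is, an arbitrary finite sequence of states, actions and rewards in $[0,\Rmax]$. We assume $0<\eps\leq1$ and $0<\delta\leq1/2$, and use the parameters
\begin{equation}\label{eq:params}
\ell=\ln\frac4\delta\enspace,\qquad L=\ln\frac{4Nm}{\delta}\enspace,\qquad
\alpha=\frac{10\sqrt\ell}{\eps}\enspace,\qquad
n_0=\left\lceil\frac{30(\sqrt{d\ell}+\ell)}{\eps}\right\rceil\enspace.
\end{equation}

\subsection{Policy Evaluation}

The setting is that of \cite{BGP}. A stationary policy is run on a Markov decision process (MDP) with state space $\states$ of size $N$, discount factor $\gamma\in(0,1)$ and value function $V$. Trajectories end almost surely in a terminal state of value zero, which is not counted in $\states$. A trajectory that starts in the terminal state is empty. We set
\[
B=\frac{\Rmax}{1-\gamma}\enspace,\qquad h=\left\lceil\frac1{1-\gamma}\right\rceil\enspace,\qquad \sigma^2=hB^2\enspace.
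\]
We write $s\in x$ if trajectory $x$ visits $s$. In that case $F_{x,s}\in[0,B]$ is the discounted return from the first visit, and otherwise $F_{x,s}=0$. Let $n_s$ be the number of trajectories in $X$ that visit $s$, and let $F_{X,s}=\sum_iF_{x_i,s}/\max\{n_s,1\}$.

Fix weights $w_s>0$ and a feature matrix $\Phi\in\R^{\states\times d}$ of rank $d$ with rows $\phi_s^\top$. The non-private solution $\theta_X^w$ minimizes $J_X^w(\theta)=\sum_sw_s(F_{X,s}-\phi_s^\top\theta)^2$. It is convenient to change coordinates. Let $\Gamma=\mathrm{diag}(w)$ and
\[
G=\Phi^\top\Gamma\Phi\enspace,\qquad b_s=w_sG^{-1/2}\phi_s\enspace,\qquad u_X=G^{1/2}\theta_X^w=\sum_sb_sF_{X,s}\enspace.
\]
Then $J_X^w(\hat\theta)-J_X^w(\theta_X^w)=\norm{\hat u-u_X}^2$, where $\hat u=G^{1/2}\hat\theta$. The \emph{excess risk} of an algorithm is the expectation of this quantity over its own randomness and over $m$ i.i.d.\ trajectories.

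Let $p_s=\P[s\in x]$, with extreme values $p_{\min}$ and $p_{\max}$. When $p_{\min}>0$, we define $A\in\R^{d\times\states}$ to be the matrix with columns $b_s/p_s$. The \emph{leverage scores} $\tau_s=w_s\phi_s^\top G^{-1}\phi_s$ sum to $d$ and satisfy $\norm{b_s}^2=w_s\tau_s$. The triangle and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:compare}
\norm{A}_*^2\leq\norm{A}_{2,1}^2\leq d\sum_s\frac{w_s}{p_s^2}\enspace,\qquad
\norm{A}_*^2\leq d\norm{A}_F^2\leq\Big(\max_s\tau_s\Big)\,d\sum_s\frac{w_s}{p_s^2}\enspace.
\end{equation}
We say the leverage is \emph{balanced} if $\max_s\tau_s\lesssim d/N$. For comparison, the factor in \eqref{eq:old} is $K=\norm{(\Gamma^{1/2}\Phi)^\dagger}^2\norm{\Gamma^{1/2}\Phi}_F^2\geq d$. The bound of \cite{BGP} also has remainder terms, which decay exponentially once $mp_s\gtrsim(d+\ell)/\eps$.\footnote{In arXiv:1603.02010 these terms carry a factor $\beta^2$, where $\beta$ is the smoothing parameter. It comes from evaluating $e^{-bx}/(a-x)^2$ at its stationary point. This function is log-convex, so its maximum is at an endpoint and the factor should be dropped. The leading term \eqref{eq:old} is unaffected.}

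\section{Private First-Visit Monte Carlo Algorithms}\label{sec:algs}

Both algorithms add Gaussian noise whose covariance depends on the visit counts. The first calibrates it to the largest effect that any trajectory could have. The second calibrates it to the effect of a trajectory drawn from an MDP, and prevents other trajectories from having a much larger one.

\subsection{Algorithm DP-LEV}

For a positive vector $\nu\in\R^\states$ define the positive definite matrix
\[
S(\nu)=\left(\sum_s\frac{\norm{b_s}}{\nu_s}\right)\sum_{s:\,b_s\neq0}\frac{b_sb_s^\top}{\norm{b_s}\nu_s}\enspace.
\]
Algorithm~\ref{alg:lev} uses this leverage-weighted covariance, with the counts bounded from below by $n_0$.

\begin{algorithm}[h]
\caption{DP-LEV}\label{alg:lev}
\KwIn{$X$, $\Phi$, $\gamma$, $\Rmax$, $w$, $\eps$, $\delta$}
Let $\nu_s\leftarrow\max\{n_s,n_0\}$ and $\tilde F_s\leftarrow\sum_iF_{x_i,s}/\nu_s$ for all $s$\;
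Sample $\eta\sim\cN(0,\alpha^2B^2S(\nu))$\;
Return $G^{-1/2}\big(\sum_sb_s\tilde F_s+\eta\big)$\;
\end{algorithm}

\subsection{Algorithm DP-CF}

To first order, a trajectory $x$ contributes $\sum_{s\in x}b_s(F_{x,s}-V(s))/(mp_s)$ to $u_X$. We shall see that the terms of this sum largely cancel, so we would like to clip it. However, the sum involves the $2N$ unknowns $V(s)$ and $p_s$, and releasing useful estimates of these with the Gaussian mechanism takes about $\sqrt N/\eps$ visits per state. We instead compute many \emph{non-private} pilot estimates from small disjoint batches. Each pilot yields a cross-fitted approximation of $u_X$, and we aggregate these approximations stably.

\paragraph{Norms.} For a positive vector $\nu\in\R^\states$ let
\[
Q(\nu)=\Big(\sum_s\frac{b_sb_s^\top}{\nu_s^2}\Big)^{1/2}\enspace,\qquad
\Sigma(\nu)=\Tr(Q(\nu))\,Q(\nu)\enspace,\qquad
\norm{v}_\nu=\norm{\Sigma(\nu)^{-1/2}v}\enspace.
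\]
These definitions give
\begin{equation}\label{eq:unit}
\sum_s\norm{b_s/\nu_s}_\nu^2=1\enspace,\qquad \Tr\Sigma(mp)=\norm{A}_*^2/m^2\enspace.
\end{equation}
Since the matrix square root is operator monotone, we also have
\begin{equation}\label{eq:mono}
\nu_s\leq c\,\nu'_s\text{ for all }s\quad\Longrightarrow\quad
\Sigma(\nu')\preceq c^2\,\Sigma(\nu)\ \text{ and }\ \norm{\cdot}_\nu\leq c\,\norm{\cdot}_{\nu'}\enspace.
\end{equation}

\paragraph{Pilots.} Let $k=\lceil4000L/\eps\rceil$ and $\Delta=C_0\sigma\sqrt L$, where $C_0\geq6$ is a universal constant fixed in the utility analysis. Split the positions $1,\ldots,m$ into halves $I_1,I_2$ of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. For each $g\in\{1,\ldots,k\}$ and $a\in\{1,2\}$ reserve two batches of $m_0=\lfloor m/(4k)\rfloor$ positions in $I_{3-a}$. The $4k$ batches are disjoint and are chosen without looking at the data.

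Let $c_s^{g,a}$ be the number of trajectories in the first batch of $(g,a)$ that visit $s$, and put
\[
\hat\nu_s^{g,a}=\frac m{m_0}\max\{c_s^{g,a},1\}\enspace,\qquad t_s^{g,a}=\max\{\lfloor c_s^{g,a}/3\rfloor,1\}\enspace.
\]
Now sum $F_{x,s}$ over the first $t_s^{g,a}$ trajectories of the second batch that visit $s$, or over all of them if there are fewer. Let $\hat V_s^{g,a}$ be this sum divided by $t_s^{g,a}$.

\paragraph{Candidates.} For $i\in I_a$ let $z_{g,i}=\sum_{s\in x_i}b_s(F_{x_i,s}-\hat V_s^{g,a})/\hat\nu_s^{g,a}$. The $g$-th candidate is
\begin{equation}\label{eq:cand}
u_g=\sum_{a=1}^2\left(\frac{m_a}m\sum_sb_s\hat V_s^{g,a}+\sum_{i\in I_a}\frac{z_{g,i}}{\max\{1,\norm{z_{g,i}}_{\hat\nu^{g,a}}/\Delta\}}\right)\enspace.
\end{equation}
Replacing a trajectory can change one candidate drastically, but it changes each of the others through only one clipped term.

\paragraph{Weights.} Let $\nu_s=\max\{n_s,n_0,k\}$ and $\lambda_g=\max_{s,a}\nu_s/\hat\nu_s^{g,a}$. Writing $(t)_+=\max\{t,0\}$, define
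\begin{equation}\label{eq:weights}
D_{gf}=\min\left\{1,\ \frac{\norm{u_g-u_f}_\nu}{k\Delta}+\Big(\ln\frac{\lambda_g}3\Big)_++\Big(\ln\frac{\lambda_f}3\Big)_+\right\}\enspace,\qquad
\omega_g=\Big(\frac12-\frac1k\sum_{f=1}^kD_{gf}\Big)_+\enspace.
\end{equation}
Thus a candidate receives weight only if it is close to most of the others and its pilot does not badly underestimate any count. Finally, let $\Pi$ be the projection onto the centred Euclidean ball of radius $B\sum_s\norm{b_s}$. This ball always contains $u_X$.

\begin{algorithm}[h]
\caption{DP-CF}\label{alg:cf}
\KwIn{$X$, $\Phi$, $\gamma$, $\Rmax$, $w$, $\eps$, $\delta$}
If $m<4k$, return $0$\;
Compute $u_g$ and $\omega_g$ from \eqref{eq:cand} and \eqref{eq:weights}, and let $W\leftarrow\sum_g\omega_g$\;
Let $\tilde W$ be $W$ plus Laplace noise of scale $84/\eps$\;
If $\tilde W<k/4$ or $W=0$, return $0$\;
Let $\mu\leftarrow\sum_g\omega_gu_g/W$ and sample $\eta\sim\cN(0,(750\alpha\Delta)^2\Sigma(\nu))$\;
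Return $G^{-1/2}\Pi(\mu+\eta)$\;
\end{algorithm}

\section{Privacy Analysis}\label{sec:priv}

This section makes no assumption on how the trajectories are generated. We fix $X\simeq X'$ and mark the quantities computed from $X'$ with a prime. Both analyses use a matrix version of the smoothing principle of \cite{NRS}. Statements of this kind are standard, see e.g.\ \cite{BGSUZ}; Appendix~\ref{ap:gauss} verifies the constants we need.

\begin{lemma}\label{lem:gauss}
Let $\Sigma,\Sigma'\in\R^{d\times d}$ be positive definite with $e^{-2/n_0}\Sigma\preceq\Sigma'\preceq e^{2/n_0}\Sigma$, and suppose $\norm{\Sigma^{-1/2}(\mu-\mu')}\leq1/\alpha$. Then $\cN(\mu,\Sigma)(\Omega)\leq e^{\eps/2}\cN(\mu',\Sigma')(\Omega)+\delta$ for every measurable $\Omega$.
\end{lemma}

\subsection{Privacy Analysis of DP-LEV}

Each count changes by at most one, so $|\ln(\nu_s/\nu_s')|\leq1/n_0$. Hence $S(\nu)$ and $S(\nu')$ satisfy the first condition of Lemma~\ref{lem:gauss}.

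Next, $|\tilde F_s-\tilde F_s'|\leq B/\nu_s$. This is clear if $\nu_s=\nu_s'$. Otherwise $\tilde F_s$ and $\tilde F'_s$ are averages of two lists in $[0,B]$, one of which extends the other by one entry, so they differ by at most $B/\max\{\nu_s,\nu_s'\}$. By Cauchy--Schwarz, every $v\in\R^d$ then satisfies
\[
\Big\langle v,\sum_sb_s(\tilde F_s-\tilde F_s')\Big\rangle^2\leq B^2\Big(\sum_s\frac{|\ip{v}{b_s}|}{\nu_s}\Big)^2\leq B^2\,v^\top S(\nu)v\enspace.
\]
This is the second condition of Lemma~\ref{lem:gauss} for the covariance $\alpha^2B^2S(\nu)$, and we obtain the following.

\begin{theorem}\label{thm:privlev}
DP-LEV satisfies $(\eps,\delta)$-differential privacy.
\end{theorem}

\subsection{Privacy Analysis of DP-CF}

Candidates of positive weight lie within distance $k\Delta$ of each other. When $W$ is of order $k$, the one candidate that may change drastically has relative weight $O(1/k)$, and so it moves $\mu$ by only $O(\Delta)$. The next lemma, proved in Appendix~\ref{ap:priv}, makes this precise.

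\begin{lemma}\label{lem:stable}
We have $|W-W'|\leq42$. If $W\geq k/8$, then $W'>0$ and $\norm{\mu-\mu'}_\nu\leq750\Delta$.
\end{lemma}

By the first claim, the probability of each outcome of the test $\tilde W\geq k/4$ changes by a factor of at most $e^{\eps/2}$ between $X$ and $X'$. If $W<k/8$, the test passes on $X$ with probability at most $e^{-k\eps/672}\leq\delta$. The output on $X$ therefore lies in $\Omega$ with probability at most $e^{\eps/2}\,\P[\tilde W'<k/4]\,\one_{0\in\Omega}+\delta$, which suffices. If $W\geq k/8$, then \eqref{eq:mono} and the second claim show that Lemma~\ref{lem:gauss} applies to the two Gaussian distributions. Multiplying its conclusion by the probability of passing, and adding the contribution of a failed test, gives the DP inequality in this case too.

\begin{theorem}\label{thm:privcf}
DP-CF satisfies $(\eps,\delta)$-differential privacy.
\end{theorem}

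\section{Utility Analysis}\label{sec:util}

From now on the trajectories are i.i.d. Our first bound is proved in Appendix~\ref{ap:lev}.

\begin{theorem}\label{thm:lev}
For every $m$, the excess risk of DP-LEV is at most
\[
\frac{200B^2\ell}{\eps^2}\left(\sum_s\frac{\sqrt{w_s\tau_s}}{\max\{mp_s,n_0\}}\right)^2+B^2\sum_sw_s\,\P[0<n_s<n_0]\enspace.
\]
If $mp_{\min}\geq2n_0$, the excess risk is $O\big(B^2\ell\norm{A}_{2,1}^2/(\eps m)^2\big)$.
\end{theorem}

By \eqref{eq:compare}, the last bound never exceeds \eqref{eq:old} by more than a constant factor. It also takes effect after about $\sqrt d/\eps$ visits per state instead of $d/\eps$.

To go further we use the Markov property. Define the residuals $y_{x,s}=\one_{s\in x}(F_{x,s}-V(s))$. Arbitrary bounded residuals could all move together, which would give the vector $y_x$ a variance of order $NB^2$ in one direction. In an MDP, the factor $N$ can be replaced by $h$.

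\begin{lemma}\label{lem:subg}
For every MDP, stationary policy and initial distribution, and every $c\in\R^\states$,
\[
\E\exp\Big(\sum_sc_sy_{x,s}-\frac{\sigma^2}2\sum_{s\in x}c_s^2\Big)\leq1\enspace.
\]
In particular, $\E y_x=0$ and $\E\norm{\sum_sv_sy_{x,s}}^2\leq\sigma^2\sum_sp_s\norm{v_s}^2$ for all vectors $v_s$.
\end{lemma}

The lemma implies that clipping at level $\Delta$ is rarely active. It also controls the disagreement between candidates, which consists of products of two estimation errors and so has order $k/m$. This leads to our main upper bound. Both results are proved in Appendix~\ref{ap:cf}.

\begin{theorem}\label{thm:cf}
There are universal constants $C_0,C_1$ such that, whenever
\begin{equation}\label{eq:burn}
mp_{\min}\geq C_1\big(\sqrt{d\ell}+L^2\big)/\eps\enspace,
\end{equation}
the output $\hat\theta$ of DP-CF satisfies
\[
\E\big[J_X^w(\hat\theta)-J_X^w(\theta_X^w)\big]\lesssim\frac{hB^2L^2}{\eps^2m^2}\,\norm{A}_*^2\enspace.
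\]
\end{theorem}

Apart from $p_{\min}$, condition \eqref{eq:burn} depends on the number of states only through $L$. We next show that the nuclear norm is the right quantity. Fix $\Phi$, $w$, $\gamma$, $\Rmax$ and $p\in(0,1]^\states$. Let $\cR_m$ be the infimum, over all $(\eps,\delta)$-DP algorithms, of the worst excess risk over MDPs on $\states$, stationary policies and initial distributions whose visit probabilities are exactly $p$. The algorithm is allowed to know $p$. Let $\Lambda=1+\ln(p_{\max}/p_{\min})$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that, if $mp_{\min}\geq\sqrt d/\eps$ and $\delta\leq c_0/(Nm^2)$, then
\[
\cR_m\gtrsim\frac{B^2}{\Lambda\,\eps^2m^2}\,\norm{A}_*^2\enspace.
\]
\end{theorem}

The proof is in Appendix~\ref{ap:lower}. Since $\Lambda\leq L$ whenever $mp_{\min}\geq1$, the last two theorems determine $\cR_m$ up to logarithmic factors for every fixed $\gamma$.

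\begin{corollary}\label{cor:minimax}
Suppose \eqref{eq:burn} holds and $\delta\leq c_0/(Nm^2)$. Then
\[
\frac1L\cdot\frac{B^2\norm{A}_*^2}{\eps^2m^2}\ \lesssim\ \cR_m\ \lesssim\ hL^2\cdot\frac{B^2\norm{A}_*^2}{\eps^2m^2}\enspace.
\]
\end{corollary}

\section{Examples}\label{sec:ex}

The experiments in \cite{BGP} use tabular features and state aggregation. For these representations we can also identify the dependence on $\gamma$. We keep the hypotheses of Corollary~\ref{cor:minimax} throughout this section.

If $\Phi=I$, then $A$ is diagonal and $\norm{A}_*=\norm{A}_{2,1}=\sum_s\sqrt{w_s}/p_s$. By Theorems~\ref{thm:lev} and~\ref{thm:lower}, DP-LEV is optimal up to a factor $O(\ell\Lambda)$ for all $w$, $p$ and $\gamma$.

Now let the features be the indicators of $d$ classes of $N/d$ states each, with $w_s=1/N$ and a common visit probability $p$. Each $b_s$ is $\sqrt d/N$ times a standard basis vector. Hence $\norm{A}_{2,1}^2=d/p^2$ and $\norm{A}_*^2=d^2/(Np^2)$. Running DP-LEV if $N\leq hd$ and DP-CF otherwise gives the upper bound below. The lower bound is proved in Appendix~\ref{ap:lower}.

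\begin{corollary}\label{cor:agg}
For uniform state aggregation, $\cR^\star\lesssim\cR_m\lesssim L^2\cR^\star$, where
\[
\cR^\star=\frac{B^2d}{(\eps mp)^2}\,\min\left\{1,\frac d{(1-\gamma)N}\right\}\enspace.
\]
\end{corollary}

In this example \eqref{eq:old} has order $B^2d\ell/(\eps mp)^2$ for every $N$. The optimal risk, in contrast, decreases like $1/N$ once each class holds more than $h$ states. The two examples also show that the factor $h$ can neither be removed from the upper bound of Corollary~\ref{cor:minimax} nor added to its lower bound.

A sharper smoothed sensitivity analysis of $u_X$ could not give this rate. Take $d=p=1$. One trajectory can be replaced by a trajectory through all states whose returns are all $0$, or by one whose returns are all close to $B$. The local sensitivity of $u_X$ is therefore at least $B/(2m)$, however large $N$ is.

\section{Conclusion}\label{sec:conc}

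We have shown that the cost of privacy in Monte Carlo policy evaluation is governed by a nuclear norm, and that it can be smaller than the bound of \cite{BGP} by a factor nearly linear in the number of states.

Several ingredients come from earlier work. Fitting Gaussian noise to the set of possible changes, as DP-LEV does, is the principle behind factorization mechanisms \cite{NT}. Noise with covariance proportional to $\Tr(Q)Q$, and the resulting nuclear norm rate, are known for estimating the mean of a sub-Gaussian distribution \cite{PLAN,DJYZZ}. These are the closest results to ours. They do not apply directly, because $u_X$ combines $N$ ratios and the relevant sub-Gaussian vectors depend on the unknown $V$ and $p$. The candidates \eqref{eq:cand} are clipped, cross-fitted, doubly robust estimators \cite{DML}. Lebeda et al.\ \cite{LEBJ} also fit non-private nuisance models on disjoint folds, and reduce sensitivity by averaging their predictions. We aggregate the resulting estimates instead, and use their second-order agreement to keep the number of folds small. The aggregation step adapts the agreement weights of \cite{AL,FC} and the propose-test-release method \cite{DL}, with the change that every candidate may move slightly between neighbouring datasets. The lower bound uses the fingerprinting method \cite{BUV} in the form of a score attack \cite{CWZ}.

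It is known that users with many observations are cheaper to protect when these observations are independent \cite{Levy} or satisfy a log-Sobolev inequality \cite{RA}. User-level private estimation of the transition matrix of an ergodic chain is studied in \cite{GGU}. Lemma~\ref{lem:subg} needs none of these assumptions, because discounting takes the place of mixing. There are also generic mechanisms calibrated to sensitivity under deletions \cite{Ghazi,AAS}. Applying them here would require a bound on that sensitivity for $u_X$, in a norm adapted to the unknown $p$.

Some questions remain open. For general features our bounds can differ by a factor $h$, and we do not know the optimal joint dependence on $\Phi$ and $\gamma$. We have not determined the logarithmic factors, or the optimal risk when \eqref{eq:burn} fails. Finally, the constants in DP-CF were chosen to keep the proofs short, and would have to be reduced for practical use.

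\begin{thebibliography}{99}\small
\bibitem{AAS} M.~Afzali, H.~Ashtiani and A.~Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem{AL} H.~Ashtiani and C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. In \emph{COLT}, 2022.
\bibitem{PLAN} M.~Aum\"uller, C.~J. Lebeda, B.~Nelson and R.~Pagh. PLAN: Variance-aware private mean estimation. \emph{Proceedings on Privacy Enhancing Technologies}, 2024.
\bibitem{BGP} B.~Balle, M.~Gomrokchi and D.~Precup. Differentially private policy evaluation. In \emph{ICML}, 2016. arXiv:1603.02010.
\bibitem{BGSUZ} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman and L.~Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. In \emph{NeurIPS}, 2021.
\bibitem{BUV} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
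\bibitem{CWZ} T.~T. Cai, Y.~Wang and L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
\bibitem{DML} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 2018.
\bibitem{DJYZZ} Y.~Dagan, M.~I. Jordan, X.~Yang, L.~Zakynthinou and N.~Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. In \emph{NeurIPS}, 2024.
\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust statistics. In \emph{STOC}, 2009.
\bibitem{Ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, R.~Meka and C.~Zhang. On user-level private convex optimization. In \emph{ICML}, 2023.
\bibitem{GGU} D.~Gupta, C.~Guzm\'an and E.~Ullah. Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.
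\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.
\bibitem{LEBJ} C.~J. Lebeda, M.~Even, A.~Bellet and J.~Josse. Model agnostic differentially private causal inference. arXiv:2505.19589, 2025.
\bibitem{LHBP} J.~Lebensold, W.~Hamilton, B.~Balle and D.~Precup. Actor critic with differentially private critic. arXiv:1910.05876, 2019.
\bibitem{Levy} D.~Levy, Z.~Sun, K.~Amin, S.~Kale, A.~Kulesza, M.~Mohri and A.~T. Suresh. Learning with user-level privacy. In \emph{NeurIPS}, 2021.
\bibitem{NT} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. In \emph{ITCS}, 2024.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
\bibitem{QW} D.~Qiao and Y.-X. Wang. Offline reinforcement learning with differential privacy. In \emph{NeurIPS}, 2023.
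\bibitem{RA} V.~Roth and M.~Avella-Medina. Differential privacy with dependent data. Preprint, 2025.
\bibitem{FC} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour and U.~Stemmer. FriendlyCore: Practical differentially private aggregation. In \emph{ICML}, 2022.
\bibitem{XTM} T.~Xie, P.~S. Thomas and G.~Miklau. Privacy preserving off-policy evaluation. arXiv:1902.00174, 2019.
\end{thebibliography}

\appendix

\section{Gaussian Perturbation with a Smoothed Covariance}\label{ap:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
After an affine change of variables, the first distribution is $\cN(0,I)$ and the second has mean $v$ and precision matrix $\mathrm{diag}(1+t_j)$. Here $\norm v\leq1/\alpha$ and $|t_j|\leq3/n_0\leq1/2$. The logarithm of the ratio of the densities at $z$ is
\[
\frac12\sum_jt_j(z_j^2-1)+\frac12\sum_j\big(t_j-\ln(1+t_j)\big)-\sum_j(1+t_j)v_jz_j+\frac12\sum_j(1+t_j)v_j^2\enspace.
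\]
Let $z\sim\cN(0,I)$. By \cite[Lemma 1]{LM}, for a nonnegative vector $c$ the sum $\sum_jc_j(z_j^2-1)$ exceeds $2\norm c\sqrt\ell+2\norm c_\infty\ell$ with probability at most $e^{-\ell}$, and falls below $-2\norm c\sqrt\ell$ with probability at most $e^{-\ell}$. Apply this to the positive and negative parts of $t$. The first term above is then at most $6(\sqrt{d\ell}+\ell)/n_0\leq\eps/5$, except with probability $2e^{-\ell}$.

The second term is at most $9d/(2n_0^2)\leq\eps/400$. The third is at most $3\sqrt{2\ell}/(2\alpha)\leq\eps/4$, except with probability $e^{-\ell}$. The fourth is at most $3/(4\alpha^2)\leq\eps/200$. So the density ratio is at most $e^{\eps/2}$ outside a set of probability $3e^{-\ell}\leq\delta$, and the claim follows.
\end{proof}

\section{Privacy Analysis of DP-CF}\label{ap:priv}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The position where $X$ and $X'$ differ belongs to the batches of at most one index $g_0$. If there is none, choose $g_0$ arbitrarily. For $g\neq g_0$ the pilots are unchanged and only one clipped term of \eqref{eq:cand} changes. By \eqref{eq:mono},
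\begin{equation}\label{eq:move}
\norm{u_g-u_g'}_\nu\leq2\lambda_g\Delta\qquad(g\neq g_0)\enspace.
\end{equation}
Since $|\ln(\nu_s/\nu_s')|\leq1/k$, the norms $\norm\cdot_\nu$ and $\norm\cdot_{\nu'}$ are within a factor $e^{1/k}$ of each other. The same is true of $\lambda_g$ and $\lambda_g'$ for $g\neq g_0$.

Let $g,f\neq g_0$. If $D_{gf}<1$, then $\norm{u_g-u_f}_\nu<k\Delta$ and $\lambda_g,\lambda_f<3e<9$. Using \eqref{eq:move} and $k\geq4000$,
\[
D_{gf}'-D_{gf}\leq(e^{1/k}-1)+\frac{36e^{1/k}}k+\frac2k\leq\frac{40}k\enspace.
\]
The bound is trivial if $D_{gf}=1$, and by symmetry $|D_{gf}-D_{gf}'|\leq40/k$. Hence $|\omega_g-\omega_g'|\leq41/k$ for $g\neq g_0$. All weights lie in $[0,1/2]$, so $\norm{\omega-\omega'}_1\leq42$. This proves the first claim.

If $\omega_g,\omega_f>0$, then the average over $j$ of $D_{gj}+D_{fj}$ is less than $1$. Thus $D_{gj}+D_{fj}<1$ for some $j$, which gives $\norm{u_g-u_f}_\nu<k\Delta$ and $\lambda_g<9$. The same holds for $X'$.

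Now suppose $W\geq k/8$. Then $\sum_g\min\{\omega_g,\omega_g'\}\geq k/8-42>1/2$, so some $g_1\neq g_0$ has positive weight in both datasets. Passing through $u_{g_1}$ and $u'_{g_1}$, we get
\begin{equation}\label{eq:diam}
\norm{u_g-u_f'}_\nu\leq k\Delta+18\Delta+e^{1/k}k\Delta\leq2.1\,k\Delta\qquad\text{whenever }\omega_g,\omega_f'>0\enspace.
\end{equation}
The distributions $\omega/W$ and $\omega'/W'$ have total variation distance at most $42/W\leq336/k$, and the first gives mass at most $4/k$ to $g_0$. We can therefore couple $g\sim\omega/W$ and $f\sim\omega'/W'$ so that $g=f\neq g_0$, except with probability $340/k$. By \eqref{eq:move} and \eqref{eq:diam},
\[
\norm{\mu-\mu'}_\nu\leq\E\norm{u_g-u_f'}_\nu\leq18\Delta+340\cdot2.1\,\Delta\leq750\Delta\enspace.\qedhere
\]
\end{proof}

\section{Utility Analysis of DP-LEV}\label{ap:lev}

If $n\sim\mathrm{Bin}(M,q)$ with $q>0$, shifting the index in the binomial sum gives
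\begin{equation}\label{eq:bin}
\E\frac1{(n+1)\cdots(n+j)}\leq\frac1{q^j(M+1)\cdots(M+j)}\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lev}]
The noise is centred given $X$, so the excess risk equals
\[
\alpha^2B^2\,\E\Big(\sum_s\frac{\norm{b_s}}{\nu_s}\Big)^2+\E\Big\|\sum_sb_s(\tilde F_s-F_{X,s})\Big\|^2\enspace.
\]
Since $n_0\geq4$, we have $(n_s+1)(n_s+2)\leq2\nu_s^2$. Together with \eqref{eq:bin} and $\nu_s\geq n_0$, this gives $\E\nu_s^{-2}\leq2/\max\{mp_s,n_0\}^2$. Minkowski's inequality now bounds the first term as claimed.

For the second term, $\sum_sb_sb_s^\top/w_s=I$ implies $\norm{\sum_sb_sc_s}^2\leq\sum_sw_sc_s^2$ for all $c$. It remains to note that $|\tilde F_s-F_{X,s}|\leq B\one_{0<n_s<n_0}$.

If $mp_{\min}\geq2n_0$, Chernoff's bound gives $\P[n_s<n_0]\leq e^{-mp_s/8}$. By Minkowski's inequality the second term is then at most $B^2(\sum_s\norm{b_s}e^{-mp_s/16})^2\lesssim B^2\norm A_{2,1}^2/m^2$.
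\end{proof}

\section{Utility Analysis of DP-CF}\label{ap:cf}

We begin with the concentration of the residuals.

\begin{proof}[Proof of Lemma~\ref{lem:subg}]
List the states visited by $x$ in order of first visit. Fix $a\in\{1,\ldots,h\}$, and let $s_1,s_2,\ldots$ be the entries in positions $a,a+h,a+2h,\ldots$ of this list. Their first-visit times $T_1,T_2,\ldots$ are stopping times, where $T_j=\infty$ if the entry does not exist. At most $N$ of them are finite, and the sums below range over those. Let $\mathcal F_j$ be the history up to and including the state at time $T_j$. On $\{T_j<\infty\}$ define
\[
\xi_j=\sum_{T_j\leq t<T_{j+1}}\gamma^{t-T_j}r_t+\gamma^{T_{j+1}-T_j}V(s_{j+1})-V(s_j)\enspace,
\]
where rewards after termination are zero and the middle term is zero if $T_{j+1}=\infty$. Otherwise let $\xi_j=0$. Then $\xi_j$ is $\mathcal F_{j+1}$-measurable, and $\E[\xi_j\mid\mathcal F_j]=0$ by the strong Markov property. Given $\mathcal F_j$, it lies in an interval of length $B$.

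Telescoping gives $y_{x,s_i}=\sum_{j\geq i}\gamma^{T_j-T_i}\xi_j$, and hence
\[
Z_a:=\sum_ic_{s_i}y_{x,s_i}=\sum_je_j\xi_j\enspace,\qquad\text{where } e_j=\sum_{i\leq j}\gamma^{T_j-T_i}c_{s_i}\text{ is $\mathcal F_j$-measurable}\enspace.
\]
We have $T_j-T_i\geq h(j-i)$ and $\gamma^h\leq1/2$. Young's convolution inequality thus gives $\sum_je_j^2\leq4U_a$, where $U_a=\sum_ic_{s_i}^2$. Applying Hoeffding's lemma conditionally at each step,
\[
\E\exp\big(hZ_a-h^2B^2U_a/2\big)\leq\E\exp\Big(\sum_j\big(he_j\xi_j-h^2B^2e_j^2/8\big)\Big)\leq1\enspace.
\]
The exponent in the statement is the average over $a$ of the exponents on the left, so the first claim follows by convexity. For the other claims, replace $c$ by $tc$ and expand at $t=0$. This gives $\E\ip c{y_x}=0$ and $\E\ip c{y_x}^2\leq\sigma^2\sum_sp_sc_s^2$, which we apply to each coordinate of the vectors $v_s$.
\end{proof}

The next lemma is a standard way to pass from linear forms to norms.

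\begin{lemma}\label{lem:quad}
Let $\cE$ be an event and $\xi$ a random vector with $\E[\one_\cE e^{\ip c\xi}]\leq\exp(\sum_j\kappa_jc_j^2/2)$ for all $c$, where $\kappa_j\geq0$. Let $v_j$ be vectors in a finite-dimensional Hilbert space with norm $|\cdot|$, and let $M>0$ satisfy $\sum_j\kappa_j|v_j|^2\leq M$. Then $\E[\one_\cE\exp(|\sum_j\xi_jv_j|^2/(4M))]\leq\sqrt2$.
\end{lemma}
\begin{proof}
For a standard Gaussian vector $z$ we have $\exp(|v|^2/(4M))=\E_z\exp(\ip zv/\sqrt{2M})$. The expectation in question is therefore at most $\E_z\exp(\sum_j\kappa_j\ip z{v_j}^2/(4M))=\prod_i(1-\rho_i/2)^{-1/2}$, where the $\rho_i\geq0$ are the eigenvalues of $\sum_j\kappa_jv_j\otimes v_j/M$. They sum to at most one, so the product is at most $\sqrt2$.
\end{proof}

For the rest of this appendix we assume \eqref{eq:burn}, with $C_1$ large enough that $mp_{\min}\geq\max\{300kL,2n_0\}$. Then $m_0\geq m/(8k)$ and $m_0p_{\min}\geq36L$. We compare both $u_X$ and the candidates with the linearized estimate
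\[
\bar u=\sum_sb_s\Big(V(s)+\frac1{mp_s}\sum_{i=1}^my_{x_i,s}\Big)\enspace.
\]

\begin{lemma}\label{lem:lin}
$\E\big[\one_{\min_sn_s\geq1}\norm{u_X-\bar u}^2\big]\lesssim\sigma^2\norm A_F^2/m^2$.
\end{lemma}
\begin{proof}
Let $n_s^{-i}$ and $n_s^{-ij}$ be the counts that omit $x_i$, or both $x_i$ and $x_j$. Put $f_s(n)=1/(n+1)-1/(mp_s)$. When all counts are positive,
\[
u_X-\bar u=\sum_iH_i\enspace,\qquad H_i=\sum_sb_s\,y_{x_i,s}\,f_s(n_s^{-i})\enspace.
\]
Let $\E_i$ integrate over $x_i$ only. Since $\E_iH_i=0$, for $i\neq j$ we have $\E\ip{H_i}{H_j}=\E\ip{H_i-\E_jH_i}{H_j-\E_iH_j}$. Therefore
\begin{equation}\label{eq:es}
\E\Big\|\sum_iH_i\Big\|^2\leq\sum_i\E\norm{H_i}^2+\sum_{i\neq j}\E\norm{H_i-\E_jH_i}^2\enspace.
\end{equation}
By \eqref{eq:bin}, $\E(n+1)^{-4}\leq24/(mp_s)^4$ for both $n=n_s^{-i}$ and $n=n_s^{-ij}$. The fourth moment of a binomial gives $\E(mp_s-1-n_s^{-i})^4\lesssim(mp_s)^2$. By Cauchy--Schwarz, $\E f_s(n_s^{-i})^2\lesssim(mp_s)^{-3}$. Also,
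\[
H_i-\E_jH_i=-\sum_sb_s\,y_{x_i,s}\,\frac{\one_{s\in x_j}-p_s}{(n_s^{-ij}+1)(n_s^{-ij}+2)}\enspace.
\]
In both $H_i$ and $H_i-\E_jH_i$ the coefficients of $y_{x_i,s}$ are independent of $x_i$. Lemma~\ref{lem:subg} thus gives
\[
\E\norm{H_i}^2\lesssim\sigma^2\sum_s\frac{p_s\norm{b_s}^2}{(mp_s)^3}\enspace,\qquad
\E\norm{H_i-\E_jH_i}^2\lesssim\sigma^2\sum_s\frac{p_s^2\norm{b_s}^2}{(mp_s)^4}\enspace.
\]
Substituting these into \eqref{eq:es} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:agree}
There is an event $\cG$ of probability $1-O(e^{-2L})$ on which $\nu_s=n_s\in[mp_s/2,3mp_s/2]$ for all $s$ and $\lambda_g\leq3$ for all $g$. Moreover, for every fixed Hilbert norm $|\cdot|$ on $\R^d$,
\[
\E\left[\one_\cG\exp\left(\frac{\frac1k\sum_g|u_g-\bar u|^2}{C_2\,k^2\sigma^2\sum_s|b_s|^2/(mp_s)^2}\right)\right]\leq\sqrt2\enspace,
\]
where $C_2$ is a universal constant that does not depend on the choice of $C_0\geq6$.
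\end{lemma}
\begin{proof}
\emph{Counts.} Let $n_s^a$ be the number of trajectories in $I_a$ that visit $s$. Consider the following conditions, for all $s$, $g$ and $a$:
\begin{enumerate}
\item[(i)] $|c_s^{g,a}-m_0p_s|\leq m_0p_s/2$;
\item[(ii)] $\sum_g(c_s^{g,a}-m_0p_s)^2\leq30\,km_0p_s$;
\item[(iii)] $|n_s^a-m_ap_s|\leq3\sqrt{Lmp_s}$;
\item[(iv)] at least $m_0p_s/2$ trajectories of the second batch of $(g,a)$ visit $s$.
\end{enumerate}
By Chernoff's bound, each instance of (i), (iii) or (iv) fails with probability at most $2e^{-3L}$, and there are $O(Nm)$ instances. For (ii), fix $s$ and $a$. Let $T_g=(c_s^{g,a}-m_0p_s)^2/(m_0p_s)$ if the corresponding instance of (i) holds, and $T_g=0$ otherwise. Chernoff's bound gives $\P[T_g>t]\leq2e^{-t/3}$, so $\E e^{T_g/6}\leq3$. By independence, $\P[\sum_gT_g>30k]\leq3^ke^{-5k}\leq e^{-3L}$. Thus (i)--(iv) all hold with probability $1-O(e^{-2L})$.

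Under (i) and (iii), both $\hat\nu_s^{g,a}$ and $n_s$ lie in $[mp_s/2,3mp_s/2]$. This gives the claims about $\nu_s$ and $\lambda_g$. Under (i) and (ii) we also have
\begin{equation}\label{eq:pilot}
\frac{m_0p_s}{12}\leq t_s^{g,a}\leq\frac{m_0p_s}2\enspace,\qquad\sum_g(\hat\nu_s^{g,a}-mp_s)^2\leq240\,k^2mp_s\enspace.
\end{equation}

\emph{Pilot values.} For the analysis only, extend each second batch to an infinite sequence using fresh independent trajectories. Let $\zeta_s^{g,a}$ be the average of $y_{x,s}$ over the first $t_s^{g,a}$ trajectories of this sequence that visit $s$. By (iv) and \eqref{eq:pilot}, we have $\hat V^{g,a}=V+\zeta^{g,a}$ whenever (i)--(iv) hold.

Condition on the first batch and fix $v\in\R^\states$. Apply Lemma~\ref{lem:subg} to the trajectories of the sequence one after another. For state $s$ use the coefficient $v_s/t_s^{g,a}$ while fewer than $t_s^{g,a}$ earlier trajectories have visited $s$, and zero afterwards. These coefficients depend only on earlier trajectories, so the running product of the exponentials is a supermartingale. Almost surely, exactly $t_s^{g,a}$ trajectories visit $s$ before its coefficient is set to zero. Fatou's lemma gives
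\begin{equation}\label{eq:zeta}
\E\big[e^{\ip v{\zeta^{g,a}}}\,\big|\,\text{first batch}\big]\leq\exp\Big(\frac{\sigma^2}2\sum_s\frac{v_s^2}{t_s^{g,a}}\Big)\enspace.
\end{equation}
For a fixed $a$, the $k$ first batches, the $k$ extended second batches and the trajectories in $I_a$ are mutually independent. We use this in the two remaining steps.

\emph{Clipping.} Fix $g$ and $i\in I_a$, and condition on the first batch of $(g,a)$. Let $\xi_s=y_{x_i,s}-\one_{s\in x_i}\zeta_s^{g,a}$. Applying \eqref{eq:zeta} given $x_i$, and then Lemma~\ref{lem:subg}, gives $\E e^{\ip v\xi}\leq e^{\sigma^2\norm v^2}$. By \eqref{eq:unit} and Lemma~\ref{lem:quad} with $M=2\sigma^2$,
\[
\P\Big[\big\|\textstyle\sum_sb_s\xi_s/\hat\nu_s^{g,a}\big\|_{\hat\nu^{g,a}}>\Delta\Big]\leq\sqrt2\,e^{-C_0^2L/8}\leq\sqrt2\,e^{-4L}\enspace.
\]
There are $km\leq e^{2L}$ pairs $(g,i)$. Let $\cG$ be the event that (i)--(iv) hold and none of these norms exceeds $\Delta$. It has probability $1-O(e^{-2L})$. On $\cG$ the vector inside the norm equals $z_{g,i}$, so no term of \eqref{eq:cand} is clipped.

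\emph{Remainders.} Put $Y_s^a=\sum_{i\in I_a}y_{x_i,s}$. On $\cG$, expanding \eqref{eq:cand} gives $u_g-\bar u=\sum_{a=1}^2(P_{g,a}+R_{g,a})$, where
\[
P_{g,a}=\sum_sb_s\,\zeta_s^{g,a}\Big(\frac{m_a}m-\frac{n_s^a}{\hat\nu_s^{g,a}}\Big)\enspace,\qquad
R_{g,a}=\sum_sb_s\,Y_s^a\Big(\frac1{\hat\nu_s^{g,a}}-\frac1{mp_s}\Big)\enspace.
\]
The bracket in $P_{g,a}$ equals $\big(\frac{m_a}m(\hat\nu_s^{g,a}-mp_s)-(n_s^a-m_ap_s)\big)/\hat\nu_s^{g,a}$. Fix $a$. If (i)--(iii) hold for this $a$, then \eqref{eq:pilot} and $L\leq k$ give
\[
\sum_g\Big(\frac{m_a}m-\frac{n_s^a}{\hat\nu_s^{g,a}}\Big)^2\lesssim\frac{k^2}{mp_s}\enspace,\qquad
\sum_g\Big(\frac1{\hat\nu_s^{g,a}}-\frac1{mp_s}\Big)^2\lesssim\frac{k^2}{(mp_s)^3}\enspace.
\]
The second bound uses only (i) and (ii). We now apply Lemma~\ref{lem:quad} twice, in the orthogonal sum of $k$ copies of $(\R^d,|\cdot|)$.

For $(P_{g,a})_g$, condition on the first batches for this $a$ and on the trajectories in $I_a$, and suppose they satisfy (i)--(iii). By \eqref{eq:zeta}, the lemma applies to the variables $\zeta_s^{g,a}$ with $\kappa_{g,s}=\sigma^2/t_s^{g,a}\lesssim k\sigma^2/(mp_s)$.

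For $(R_{g,a})_g$, condition only on those first batches, and suppose they satisfy (i) and (ii). Lemma~\ref{lem:subg} and independence give $\E\exp(\ip v{Y^a}-\frac{\sigma^2}2\sum_sn_s^av_s^2)\leq1$. Condition (iii) implies $n_s^a\leq2mp_s$. So the lemma applies to $Y^a$, with $\cE$ the event (iii) for this $a$ and $\kappa_s=2\sigma^2mp_s$.

In both cases we may take $M=Ck^3\sigma^2\sum_s|b_s|^2/(mp_s)^2$ with a universal constant $C$. Hence each of the four sums $Z=\sum_g|P_{g,a}|^2$ and $Z=\sum_g|R_{g,a}|^2$ satisfies $\E[\one_\cG e^{Z/(4M)}]\leq\sqrt2$. On $\cG$, the sum $\sum_g|u_g-\bar u|^2$ is at most $16$ times their average. Convexity proves the lemma with $C_2=64C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cf}]
Apply Lemma~\ref{lem:agree} to the norm $\norm\cdot_{mp}$, and use \eqref{eq:unit} and Markov's inequality. This gives an event $\cG'\subseteq\cG$ of probability $1-O(e^{-2L})$ on which
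\[
\frac1k\sum_g\norm{u_g-\bar u}_{mp}^2\leq2C_2Lk^2\sigma^2\enspace.
\]
On $\cG'$ we have $\norm\cdot_\nu\leq\frac32\norm\cdot_{mp}$, and the logarithmic terms in \eqref{eq:weights} vanish. Therefore
\[
\frac1{k^2}\sum_{g,f}D_{gf}\leq\frac{3\sqrt{2C_2L}\,k\sigma}{k\Delta}=\frac{3\sqrt{2C_2}}{C_0}\leq\frac18\enspace,
\]
where we fix $C_0=\max\{6,24\sqrt{2C_2}\}$. It follows that $W\geq3k/8$ on $\cG'$. The test $\tilde W\geq k/4$ then fails with probability at most $e^{-k\eps/672}\leq e^{-2L}$.

The squared error never exceeds $4B^2(\sum_s\norm{b_s})^2\leq4B^2N\norm A_F^2$. Since $e^{-2L}\leq(Nm)^{-2}$, the event that $\cG'$ or the test fails contributes $O(B^2\norm A_F^2/m^2)$ to the excess risk.

Otherwise $\norm{\hat u-u_X}\leq\norm{\mu-\bar u}+\norm{\bar u-u_X}+\norm\eta$. On $\cG'$ we have $\omega_g/W\leq4/(3k)$. Lemma~\ref{lem:agree} for the standard norm, together with $t\leq e^t$, gives
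\[
\E\big[\one_{\cG'}\norm{\mu-\bar u}^2\big]\leq\frac43\,\E\Big[\one_\cG\frac1k\sum_g\norm{u_g-\bar u}^2\Big]\lesssim\frac{k^2\sigma^2\norm A_F^2}{m^2}\enspace.
\]
Lemma~\ref{lem:lin} bounds the contribution of $\bar u-u_X$. Finally, \eqref{eq:unit} and \eqref{eq:mono} give
\[
\E\big[\one_{\cG'}\norm\eta^2\big]\lesssim\alpha^2\Delta^2\Tr\Sigma(mp)\lesssim\frac{\ell L\sigma^2\norm A_*^2}{\eps^2m^2}\enspace.
\]
The theorem follows because $k\lesssim L/\eps$, $\ell\leq L$ and $\norm A_F\leq\norm A_*$.
\end{proof}

\section{Lower Bounds}\label{ap:lower}

Theorem~\ref{thm:lower} and Corollary~\ref{cor:agg} follow from a single construction.

\begin{lemma}\label{lem:blocks}
Suppose $mp_{\min}\geq\sqrt d/\eps$. Partition $\states$ into blocks $\states_1,\ldots,\states_J$ of size at most $1/(1-\gamma)$, such that $p_s$ takes a common value $q_j$ on $\states_j$. There are numbers $\kappa_s\in[1/5,1]$ such that the matrix $\bar A$ with columns $\bar a_j=\sum_{s\in\states_j}\kappa_sb_s/q_j$ satisfies
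\[
\norm{\bar A}_*\lesssim\frac{\eps m\sqrt{\Lambda\cR_m}}B+\delta m\sqrt{d\Lambda}\sum_s\norm{b_s}\enspace.
\]
\end{lemma}
\begin{proof}
\emph{The processes.} We use MDPs with a single action. Order the blocks so that $q_1\geq\cdots\geq q_J$, and put $q_{J+1}=0$. A trajectory enters $\states_1$ with probability $q_1$, and is empty otherwise. It passes through each block in a fixed order, with zero reward until it reaches the last state, which we call the \emph{head}. On leaving the head of $\states_j$ it enters $\states_{j+1}$ with probability $q_{j+1}/q_j$, and terminates otherwise. The visit probabilities are exactly $p$.

Let $v_j$ be the value of the $j$-th head. A state $s$ that lies $d_s$ steps before this head in its block has value $\gamma^{d_s}v_j$, and $\gamma^{d_s}\geq\gamma^{\gamma/(1-\gamma)}\geq1/e$. The state reached on leaving the head has expected value $c_jv_{j+1}$, for a fixed number $c_j\in[0,q_{j+1}/q_j]$. Here $v_{J+1}=0$. The behaviour at the head depends on a parameter $\vartheta_j\in[1/8,3/8]$.

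If $\gamma\leq1/2$, the process stays for one step and receives $\Rmax$ times a Bernoulli variable of mean $\vartheta_j$. Then
\[
\vartheta_j=\frac{v_j-\gamma c_jv_{j+1}}{\Rmax}\enspace,\qquad\text{with }\Rmax\geq B/2\enspace.
\]
If $\gamma>1/2$, the process stays for a geometric number $T\geq1$ of steps, with exit probability $\varrho_j=(1-\gamma)\vartheta_j/(\gamma(1-\vartheta_j))\leq3/5$. This choice gives $\E\gamma^T=\vartheta_j$. Each of these steps has reward $(1-\gamma)f_j$, where $f_j\in\{0,B\}$ is chosen below. Then $v_j=f_j(1-\vartheta_j)+\vartheta_jc_jv_{j+1}$, that is,
\[
\vartheta_j=\frac{f_j-v_j}{f_j-c_jv_{j+1}}\enspace.
\]
The Fisher information about $\vartheta_j$ in one passage through the head is $1/(\vartheta_j(1-\vartheta_j))$ in the first case, and $1/((1-\varrho_j)\vartheta_j^2(1-\vartheta_j)^2)$ in the second. Both are $O(1)$.

Define $v^\circ$ backwards from $j=J$ by taking every $\vartheta_j=1/4$. In the second case, choose $f_j$ at each step so that $|f_j-c_jv_{j+1}^\circ|\geq B/2$. With the $f_j$ now fixed, let $v$ range over the cube $\norm{v-v^\circ}_\infty\leq B/100$. The formulas above give parameters $\vartheta_j(v)\in[1/8,3/8]$, and hence a process with head values $v$. Write $P_v$ for the law of its trajectories and $\partial_j$ for $\partial/\partial v_j$. The parameter $\vartheta_j$ depends only on $v_j$ and $v_{j+1}$, and
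\begin{equation}\label{eq:deriv}
|\partial_j\vartheta_j|\lesssim\frac1B\enspace,\qquad|\partial_{j+1}\vartheta_j|\lesssim\frac{q_{j+1}}{q_jB}\enspace.
\end{equation}
Let $\kappa_s=\gamma^{d_s}(1-(1-p_s)^m)$, which lies in $[1/5,1]$ because $mp_s\geq1$. Given which trajectories visit $s$, each of their returns from $s$ has mean $V(s)$. Therefore $\E_vu_X=\sum_jq_j\bar a_jv_j$.

\emph{The score.} From a compact singular value decomposition of $\bar A$ we obtain a matrix $O\in\R^{d\times J}$, with columns $o_j$, such that $\norm O\leq1$, $\norm O_F^2\leq d$ and $\sum_j\ip{\bar a_j}{o_j}=\norm{\bar A}_*$. Define
\[
\Psi(x)=\sum_j\frac{o_j}{q_j}\,\partial_j\ln P_v(x)\enspace,
\]
which has mean zero under $P_v$. We claim that for every fixed $z\in\R^d$,
\begin{equation}\label{eq:score}
\E_v|\ip z{\Psi(x)}|\lesssim\sqrt\Lambda\,\norm z/B\enspace.
\end{equation}
We may generate $x$ so that it visits $\states_j$ exactly when $U\leq q_j$, where $U$ is uniform on $[0,1]$ and independent of the behaviour at the heads. Let $\xi_j$ be the score for $\vartheta_j$ at the $j$-th head. These variables are independent and centred, with variance $O(1)$. By the chain rule and \eqref{eq:deriv},
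\[
\ip z{\Psi(x)}=\frac1B\sum_j\one_{U\leq q_j}\frac{t_j\xi_j}{q_j}\enspace,\qquad|t_j|\lesssim|\ip z{o_j}|+|\ip z{o_{j+1}}|\enspace,
\]
where the $t_j$ are deterministic and $o_{J+1}=0$. In particular $\norm t\lesssim\norm z$. Condition on $U$, and then apply Cauchy--Schwarz with the weight $\max\{r,q_J\}$:
\begin{align*}
B\,\E_v|\ip z{\Psi(x)}|&\lesssim\int_0^{q_1}\Big(\sum_{j:\,q_j\geq r}\frac{t_j^2}{q_j^2}\Big)^{1/2}dr\\
&\leq\Big(\int_0^{q_1}\frac{dr}{\max\{r,q_J\}}\Big)^{1/2}\Big(\sum_j\frac{t_j^2}{q_j^2}\int_0^{q_j}\max\{r,q_J\}\,dr\Big)^{1/2}\leq\sqrt\Lambda\,\norm t\enspace.
\end{align*}
This proves \eqref{eq:score}. Averaging it over a standard Gaussian $z$ also gives $\E_v\norm{\Psi(x)}\lesssim\sqrt{d\Lambda}/B$.

\emph{Accuracy forces correlation.} Let $\hat u$ be the output of an $(\eps,\delta)$-DP algorithm. We may assume $\hat u=\Pi\hat u$, since projecting preserves privacy and does not increase the error. Draw the $v_j$ independently on the cube, with densities proportional to $\cos^2(50\pi(v_j-v_j^\circ)/B)$. These densities vanish on the boundary. Their logarithmic derivatives $\chi_j$ are independent and centred, with variance $O(1/B^2)$. From now on $\E$ includes the average over $v$, and we set $\rho^2=\E\norm{\hat u-u_X}^2$.

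For any bounded, possibly randomized, statistic $Z$ of the dataset, differentiating under the expectation gives
\[
\sum_i\E_v\ip Z{\Psi(x_i)}=\sum_j\frac{\ip{\partial_j\E_vZ}{o_j}}{q_j}\enspace.
\]
For $Z=u_X$ the right side is $\norm{\bar A}_*$. For $Z=\hat u-u_X$, integration by parts shows that its average over $v$ is $-\E\ip{\hat u-u_X}{\sum_j\chi_jo_j/q_j}$. By Cauchy--Schwarz this has absolute value $O(\rho\sqrt d/(Bp_{\min}))$. Since $\sqrt d/p_{\min}\leq\eps m$, adding the two cases gives
\begin{equation}\label{eq:corr}
\sum_i\E\ip{\hat u}{\Psi(x_i)}\geq\norm{\bar A}_*-O(\eps m\rho/B)\enspace.
\end{equation}

\emph{Privacy limits correlation.} Fix $i$. Let $X'$ be $X$ with $x_i$ replaced by an independent draw from $P_v$, and let $\hat u'$ be the output on $X'$. Put
\[
T=\ip{\hat u-u_{X'}}{\Psi(x_i)}\enspace,\qquad T'=\ip{\hat u'-u_{X'}}{\Psi(x_i)}\enspace.
\]
Given $v$, the pair $(X',\hat u')$ is independent of $x_i$. Hence $\E T=\E\ip{\hat u}{\Psi(x_i)}$ and $\E T'=0$. By \eqref{eq:score}, also $\E|T'|\lesssim\rho\sqrt\Lambda/B$.

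Given $v$, $X$ and $X'$, the variables $T$ and $T'$ are the same function of the outputs on two neighbouring datasets. Both are bounded in absolute value by $M=2B\norm{\Psi(x_i)}\sum_s\norm{b_s}$. Integrating the DP inequality over the level sets of their positive and negative parts, and then averaging, gives
\[
\E T_+\leq e^\eps\E T'_++\delta\E M\enspace,\qquad\E T_-\geq e^{-\eps}\E T'_--\delta\E M\enspace.
\]
It follows that
\[
\E T\leq\E T'+(e^\eps-1)\E|T'|+2\delta\E M\lesssim\frac{\eps\rho\sqrt\Lambda}B+\delta\sqrt{d\Lambda}\sum_s\norm{b_s}\enspace.
\]
Sum over $i$ and compare with \eqref{eq:corr}. The worst excess risk of the algorithm is at least $\rho^2$, and $\bar A$ does not depend on the algorithm, so the lemma follows.
\end{proof}

We have $\sum_s\norm{b_s}\leq\sqrt N\norm A_*$, $d\leq N$ and $\Lambda\leq m$. When $\delta\leq c_0/(Nm^2)$, the last term in Lemma~\ref{lem:blocks} is therefore at most $c_0\norm A_*$. For a small enough universal $c_0$, we conclude that
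\begin{equation}\label{eq:final}
\norm{\bar A}_*\geq\frac{\norm A_*}{10}\quad\Longrightarrow\quad\cR_m\gtrsim\frac{B^2\norm{\bar A}_*^2}{\Lambda\,\eps^2m^2}\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take every block to be a single state. Then $\bar A=A\,\mathrm{diag}(\kappa)$ up to the order of the columns, so $\norm A_*\leq5\norm{\bar A}_*$ and \eqref{eq:final} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Corollary~\ref{cor:agg}]
Let $r=\min\{\lfloor1/(1-\gamma)\rfloor,N/d\}$. Cut each class into at least $N/(2dr)$ blocks of size $r$, and at most one smaller block. The $d$ rows of $\bar A$ have disjoint supports, and each has squared norm at least
\[
\frac N{2dr}\Big(\frac{r\sqrt d}{5Np}\Big)^2=\frac r{50Np^2}\enspace.
\]
Hence $\norm{\bar A}_*^2\geq rd^2/(50Np^2)=r\norm A_*^2/50$, and \eqref{eq:final} applies with $\Lambda=1$. The claim follows because $rd/N\geq\frac12\min\{1,d/((1-\gamma)N)\}$.
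\end{proof}

\end{document}
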